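# Succinctness of Łukasiewicz Modal Probabilistic Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the many-valued modal probabilistic logic of Kozhemiachenko and Sedlár with the corresponding fragment of the logic of Fagin and Halpern: classical modal logic over linear inequalities between probabilities of Boolean events. Over finitely branching frames, we show that it is decidable whether a many-valued formula has a classical equivalent, and whether a many-valued entailment has a classical interpolant. When they exist, the shortest ones have worst-case lengths $2^{2^{\Theta(n)}}$ and $2^{2^{2^{\Theta(n)}}}$, respectively. The lower bounds need neither product connectives nor truth constants.

## 1 Introduction

There are two established ways of writing statements about probability in a propositional logic. Fagin, Halpern and Megiddo [8] take Boolean combinations of linear inequalities. Hájek, Godo and Esteva [9] treat a probability as a truth degree and combine such degrees by fuzzy connectives. Baldi, Cintula and Noguera [1] give translations between the two approaches.

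Both approaches have modal versions. The classical one is due to Fagin and Halpern [7]. The many-valued one was developed by Majer and Sedlár [15] and by Kozhemiachenko and Sedlár [13]. In the latter setting, $\Box\mathsf{Pr}(\alpha)$ and $\Diamond\mathsf{Pr}(\alpha)$ denote lower and upper probabilities, so numbers from different worlds can be compared. The conclusion of [13] asks how the expressivity of this language relates to that of the corresponding fragment of [7], particularly for lower and upper probabilities.

We answer this question for finitely branching frames. It is easy to see that the many-valued language is more expressive. We determine when it can be replaced by the classical one, and at what cost. A *definition* of a many-valued formula is an equivalent classical formula. An *interpolant* for a many-valued entailment is a classical formula that follows from the premise and entails the conclusion. For classical formulas with linear inequalities, we prove that the existence of both is decidable. The worst-case lengths of the shortest ones, for inputs of length $n$, are as follows.

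| | Definitions | Interpolants |
|---|---|---|
| Unbounded modal depth | $2^{2^{\Theta(n)}}$ | $2^{2^{2^{\Theta(n)}}}$ |
| Fixed depth $d\ge1$, any number of agents | $2^{n^{\Theta(1)}}$ | $2^{2^{n^{\Theta(1)}}}$ |

The upper bounds cover the full language of [13]. The lower bounds use only Łukasiewicz connectives, and those in the second row use only propositional combinations of probabilities and lower and upper probabilities. Interpolants cost an extra exponential because they can be forced to multiply ratios of probabilities, even when neither given formula contains a product. If products are allowed in the given formulas and polynomial inequalities in the interpolant, we obtain a fourfold exponential lower bound on the sum of the degrees.

Section 2 introduces the languages. Section 3 reduces the comparison to a geometric problem and discusses related work. Section 4 proves the lower bounds, and Section 5 the upper bounds and decidability. Section 6 lists remaining questions. None of our proofs uses the complexity results of [13].

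## 2 Models and languages

Fix countably infinite sets of propositional variables and modal indices.

**Definition 1 (Models).** A *model* is a triple $\mathfrak M=\langle W,R,\mu\rangle$. For each index $a$, $R_a$ is a binary relation on $W$ with all successor sets finite. For each $w\in W$, $\mu_w$ is a finitely additive probability measure on the Boolean terms modulo equivalence.

These are the finitely branching sample-independent models of [13]. To turn events into sets of worlds, one can add an inaccessible world for each valuation of the finitely many variables in use. **All models in this paper are finitely branching.**

**Definition 2 (Many-valued formulas).** With $\alpha$ ranging over Boolean terms, $\mathcal L_{\mathsf{Pr}}$ is given by
$$\phi::=\mathsf{Pr}(\alpha)\mid\tfrac12\mid\neg\phi\mid\phi\to\phi\mid\phi\bullet\phi\mid\phi\to_\Pi\phi\mid\Box_a\phi .$$
At $w$, the atom $\mathsf{Pr}(\alpha)$ has value $\mu_w(\alpha)$. The connectives $\neg,\to,\bullet$ denote $1-x$, $\min(1,1-x+y)$ and $xy$. The value of $x\to_\Pi y$ is $1$ if $x\le y$, and $y/x$ otherwise. The value of $\Box_a\phi$ is the least value of $\phi$ at an $a$-successor, or $1$ if there is none. A formula *holds* if its value is $1$. A *Łukasiewicz formula* contains none of $\frac12,\bullet,\to_\Pi$.

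We use the usual abbreviations $\top,\oplus,\odot,\vee,\leftrightarrow$, with values $1$, $\min(1,x+y)$, $\max(0,x+y-1)$, $\max(x,y)$ and $1-|x-y|$. We put $\Diamond_a=\neg\Box_a\neg$. Iterating $\odot$, or iterating $\vee$ with brackets to the left, increases length only linearly. The full language also defines $\triangle$, which sends $1$ to $1$ and every other value to $0$.

**Definition 3 (Classical formulas).** *Linear formulas* are built by classical $\neg,\wedge,\Box_a$ from inequalities $c_0+\sum_jc_j\mathsf{Pr}(\alpha_j)\ge0$ with integer coefficients. *Polynomial formulas* allow arbitrary polynomial inequalities in the atoms, with real coefficients.

**Definition 4 (Interpolants and definitions).** Let $\phi,\psi\in\mathcal L_{\mathsf{Pr}}$. A classical formula $\theta$ is an *interpolant* for $(\phi,\psi)$ if, at every world of every model, $\theta$ holds whenever $\phi$ does, and $\psi$ holds whenever $\theta$ does. There is no restriction on its vocabulary. A *definition* of $\phi$ is an interpolant for $(\phi,\phi)$.

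**Convention 1.** The length of a formula is its number of symbols. Variables and boxes count as one symbol each, and integers are written in binary. By $\deg\theta$ we denote the sum of the total degrees of the distinct inequalities of $\theta$. For a linear formula this is at most its length. Our lower bounds concern $\deg\theta$, so they are unaffected by sharing subformulas or by the cost of coefficients.

## 3 Expressivity

Every linear inequality can be expressed in $\mathcal L_{\mathsf{Pr}}$ using $\triangle$, $\bullet$ and the definable rational constants. Hence so can every linear formula. The converse fails.

**Example 1.** The formula $\Box\mathsf{Pr}(p)\leftrightarrow\Diamond\mathsf{Pr}(p)$ holds when the lower and upper probabilities of $p$ coincide. It has no polynomial definition $\theta$. Indeed, at a world where $p$ has probability $t$ and all other variables have probability $0$, the polynomials of $\theta$ become polynomials in $t$. Choose $t\in(0,1)$ outside the roots of the non-zero ones. For small $\varepsilon$, $\theta$ cannot distinguish two successors with probabilities $t,t$ from two with probabilities $t,t+\varepsilon$.

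We now turn this argument into a criterion. Fix $\phi,\psi$ of total length $n$ and maximal modal depth $d$. Let $\Phi_i$ be the set of formulas occurring in them under exactly $i$ boxes, and put
$$n_i=|\Phi_i|,\qquad S=n\prod_{i=0}^d2n_i .$$
Since $\sum n_i\le n$, we have $S\le n2^n$. For fixed $d$, $S$ is polynomial in $n$.

Let $\mathsf{Pr}(\alpha_1),\dots,\mathsf{Pr}(\alpha_{k-1})$ be the atoms of $\phi,\psi$. The *$i$-profile* of a world $w$ is the vector $x\in\mathbb R^k$ with $x_0=1$, with $x_j=\mu_w(\alpha_j)$ if $\mathsf{Pr}(\alpha_j)\in\Phi_i$, and with $x_j=0$ otherwise. The possible $i$-profiles form a polytope $\Pi_i$ with vertices in $\{0,1\}^k$.

**Definition 5 (Separating sets).** A *shape* is a tree $T$ of height at most $d$ whose edges carry indices from $\phi,\psi$ and whose nodes of depth $i$ have at most $2n_i$ children. A *labelling* $x$ assigns a point $x_e\in\Pi_i$ to each node $e$ of depth $i$. It determines the values of $\phi$ and $\psi$ at the root. Put
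$$X_T=\{(x,y)\mid \phi\text{ holds under }x\text{ and }\psi\text{ fails under }y\}.$$
Let $Q$ be a finite set of integer polynomials on $\mathbb R^k$. We write $x_e\equiv_Qy_e$ if each member of $Q$ has the same sign at the two points. A pair $(x,y)$ is *$Q$-matched* if this holds at every node. The set $Q$ *separates* $(\phi,\psi)$ if no $X_T$ contains a $Q$-matched pair. We write $Q_H$ for the set of linear forms with integer coefficients in $[-H,H]$.

Each shape has at most $S$ nodes, and there are $2^{S^{O(1)}}$ shapes.

For $\tau\ge1$, call a set *$\tau$-definable* if it is defined over the ordered real field by a formula with $S^{O(1)}$ symbols and $O(1)$ quantifier alternations. The formula may use integers of absolute value at most $2^\tau$ as single symbols. We use only finitely many schemes of formulas, so the implicit constants are absolute. Each $X_T$ is $1$-definable: quantify over the values of subformulas at the nodes, and express each profile as a convex combination of the profiles of $k$ Boolean valuations.

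We need two consequences of effective quantifier elimination.

**Fact 1** ([2, Theorem 14.16]). There is $D=2^{S^{O(1)}}$ such that every finite $\tau$-definable subset of $\mathbb R$ has at most $D$ elements. Each element is a root of a non-zero integer polynomial of degree at most $D$, with coefficients of absolute value at most $2^{\tau D}$.

**Fact 2** ([2, Section 14.1], the tree of realisable sign conditions). Consider $s$ polynomials of degree at most two in blocks of variables $z_0,\dots,z_d$ of sizes $n_0,\dots,n_d$. Let the *type* of a point $(z_0,\dots,z_d)$ be its sign vector. For $i<d$, let the type of $(z_0,\dots,z_i)$ be the set of types of its extensions by one block. There are at most $s^{(n_0+1)\cdots(n_d+1)}2^{O(n_0)\cdots O(n_d)}$ types.

**Proposition 1.**

1. If $(\phi,\psi)$ has a linear interpolant, then some $Q_H$ separates it.
2. If $Q$ separates $(\phi,\psi)$, then there is a polynomial interpolant. If moreover $Q\subseteq Q_{2^\tau}$, there is a linear one of length at most $\tau(|Q|+2)^{S^{O(1)}}$.

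*Proof.* (1) Let $\theta$ be a linear interpolant. For $x\in\Pi_i$, take the lexicographically least distribution with $i$-profile $x$ on the valuations of the variables of $\phi,\psi,\theta$. The set of $x$ for which this distribution satisfies a given inequality of $\theta$ is definable in $\langle\mathbb R,+,<,1\rangle$. It is therefore a Boolean combination of rational linear inequalities. For large $H$, all these sets are unions of $\equiv_{Q_H}$-classes of $\Pi_i$. A $Q_H$-matched pair in $X_T$ would then give two models on $T$ that agree on $\theta$, one satisfying $\phi$ and the other falsifying $\psi$.

(2) Call two pointed models *$i$-similar* if their $i$-profiles are $\equiv_Q$-equivalent and, when $i<d$, every $a$-successor of either is $(i+1)$-similar to an $a$-successor of the other. Here $a$ ranges over the indices of $\phi,\psi$.

First, $\psi$ holds in every model that is $0$-similar to a model of $\phi$. To see this, build a shape from pairs of similar worlds, starting with the two roots. At a pair of depth $i$, for each $\Box_a\chi\in\Phi_i$ and each side, choose an $a$-successor minimising $\chi$, if there is one. Pair it with a similar successor on the other side, and make this pair a child. The resulting labellings preserve the values of $\Phi_i$ at depth $i$ and are $Q$-matched. Thus they lie outside $X_T$.

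It remains to express $0$-similarity to a model of $\phi$. A vector $z_i\in[0,1]^{\Phi_i}$ is *consistent* if it respects $\frac12$ and the propositional connectives, and its values on atoms give a profile $x(z_i)\in\Pi_i$. A consistent $z_{i+1}$ is *$a$-admissible* for $z_i$ if $z_{i+1}(\chi)\ge z_i(\Box_a\chi)$ for all $\Box_a\chi\in\Phi_i$. It is a *witness* for $\Box_a\chi$ if, in addition, equality holds for that formula.

Form types with respect to the polynomials expressing these conditions and the polynomials $q(x(z_i))$ for $q\in Q$. For $\bar z=(z_0,\dots,z_i)$ with $z_i$ consistent, put
$$\theta_{\bar z}=\gamma\wedge\bigwedge_a\Box_a\bigvee_{z\ a\text{-admissible}}\theta_{\bar z,z}\ \wedge\bigwedge_{z_i(\Box_a\chi)<1}\Diamond_a\bigvee_{z\text{ witness for }\Box_a\chi}\theta_{\bar z,z},$$
where $\gamma$ says that the $i$-profile is $\equiv_Q$-equivalent to $x(z_i)$. For $i=d$, keep only $\gamma$. By downward induction, $\theta_{\bar z}$ depends only on the type of $\bar z$, so each disjunction needs only one disjunct per type.

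Again by downward induction, $\theta_{\bar z}$ holds exactly in the models that are $i$-similar to one in which $\Phi_i$ has the values $z_i$. If such a model exists, its successors supply the admissible vectors and witnesses. Conversely, suppose $\theta_{\bar z}$ holds at $w$. Take a new root with profile $x(z_i)$. Attach a model given by the induction hypothesis for each successor of $w$, and another for each diamond conjunct. Admissibility and the witnesses give the boxes the required values.

The interpolant is the disjunction of the $\theta_{z_0}$ with $z_0$ consistent and $z_0(\phi)=1$. Suppose $Q\subseteq Q_{2^\tau}$. Each $\Pi_i$ is described by $2^{O(k^2)}$ linear inequalities, so Fact 2 bounds the number $t$ of types by $(|Q|+2)^{S^{O(1)}}$. Each $\gamma$ has length $O(n\tau(|Q|+1))$, and each of the $d+1$ levels multiplies the length by $O(nt)$. ∎

**Remark 1.** Characterising interpolant existence through bisimilar models is standard; see Jung and Wolter [12]. Triply exponential lower bounds are known for hybrid modal logics [11]. In our setting, the atoms that the bisimulation must respect are themselves unknown. On a fixed shape, definability is a form of *variable independence*, whose decidability over the reals was studied by Libkin [14]. Separation resembles the recognisable separability of semilinear sets of integer vectors, studied by Rojas Collins, Köcher and Zetzsche [6]. There, each atom of a separator mentions one coordinate. Ours may mention all coordinates at a world, which is what the proof of Theorem 2 exploits.

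## 4 Lower bounds

In this section we write $p$ for $\mathsf{Pr}(p)$, and similarly for the other variables. In the models we construct, the variables are independent at each world, and unmentioned ones have probability $0$. Thus every $\mathsf{Pr}(\alpha)$ is a polynomial in the probabilities of the variables, affine in each.

Define the following formulas, and their versions with indexed modalities:
$$\begin{aligned}
\mathsf{copy}(\xi,\eta)&=(\xi\to\Box\eta)\odot(\Diamond\eta\to\xi),\\
\mathsf{copy}^\gamma(\xi,\eta)&=(\xi\to\Box(\gamma\to\eta))\odot(\Diamond(\gamma\odot\eta)\to\xi),\\
\mathsf{probe}(\xi,\eta)&=\Diamond\top\odot\mathsf{copy}(\xi,u)\odot\mathsf{copy}(\eta,p).
\end{aligned}$$
The first says that the value of $\eta$ at every successor equals the current value of $\xi$. For two-valued $\gamma$, the second says this of the successors where $\gamma$ holds. The third says that there is a successor, and that all successors store the current values of $(\xi,\eta)$ in $(u,p)$.

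We compose exponentially many constraints by Savitch's recursion on midpoints [17]. Let
$$\begin{aligned}
\mathsf{split}={}&\Box(g\vee\neg g)\odot\Diamond g\odot\Diamond\neg g\odot\mathsf{copy}(u,u)\\
&\odot\mathsf{copy}^{\neg g}(p,p)\odot\mathsf{copy}^{\neg g}(m,r)\odot\mathsf{copy}^{g}(m,p)\odot\mathsf{copy}^{g}(r,r).
\end{aligned}$$
Put $\mathsf{tree}_0(\chi)=\chi$ and $\mathsf{tree}_{h+1}(\chi)=\mathsf{split}\odot\Box\mathsf{tree}_h(\chi)$. Below, $h\ge2$ and $N=2^h$.

Suppose $\mathsf{tree}_h(\chi)$ holds at $w$. Repeatedly choosing a left ($g=0$) and a right ($g=1$) successor gives a *chain* $w_0,\dots,w_{N-1}$ of worlds at distance $h$. They satisfy $\chi$, have the same $u$ as $w$, and obey
$$p(w_0)=p(w),\qquad p(w_{i+1})=r(w_i),\qquad r(w_{N-1})=r(w).$$

Conversely, a value of $u$ and numbers $c_0,\dots,c_N\in[0,1]$ determine a *standard tree*. This is the full binary tree of height $h$ in which the node above leaves $i,\dots,j-1$ has $(p,m,r)=(c_i,c_{(i+j)/2},c_j)$, except that $m=0$ at leaves. Right children have $g=1$. All inner nodes satisfy $\mathsf{split}$.

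**Theorem 1.** There are Łukasiewicz formulas $\delta_h$ of length $O(h)$, with one modality, that have linear definitions, but whose polynomial definitions $\theta$ all satisfy $\deg\theta\ge2^{2^{h-1}}$.

*Proof.* The formula
$$\mathsf{digit}(p,r)=\big(((p\oplus p)\leftrightarrow r)\odot\neg(p\odot p)\big)\vee\big(((p\odot p)\leftrightarrow r)\odot(p\oplus p)\big)$$
holds iff $2p\in\{r,r+1\}$. Let $\delta_h=\neg u\odot\neg r\odot\mathsf{tree}_h(\mathsf{digit}(p,r))$.

In a labelling satisfying $\delta_h$, every node belongs to the binary subtree of some chain. Hence all profile coordinates are multiples of $2^{-N}$, and the labelling is $Q_{2^N}$-matched only with itself. Proposition 1 gives a linear definition.

Let $\theta$ be a polynomial definition. For an integer $0\le j<2^{N/2}$, put $c_0=j2^{-N/2}$ and let $c_i$ be the fractional part of $2^ic_0$. The standard tree with $u=0$ satisfies $\delta_h$. At its root, $p=c_0$ and all other variables are $0$. Any increase of $p$ at the root falsifies $\delta_h$. So some polynomial of $\theta$, regarded there as a polynomial in $p$, is non-zero and vanishes at $c_0$. These univariate polynomials do not depend on $j$, and have at most $\deg\theta$ roots altogether. ∎

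For interpolants we use the fact that a classical formula cannot distinguish two sufficiently small vectors on the same ray. If the premise stores $(p,r)$ at a successor, and the negated conclusion stores $(u,p)$ there, the two are indistinguishable when $r/u=(p/u)^2$. Thus each link of a chain can square a ratio. Failure of a Łukasiewicz formula is an open condition, so we implement this with strict inequalities.

**Theorem 2.** There are Łukasiewicz formulas $\phi_h,\psi_h$ of length $O(h)$, with one modality, that have a linear interpolant, but whose polynomial interpolants $\theta$ all satisfy
$$\deg\theta\ge2^{2^{2^h}-2}.$$

*Proof.* Put
$$\begin{aligned}
\phi_h={}&(u\to(p\oplus p\oplus p\oplus p))\odot(s\to u)\odot\neg(s\odot r)\\
&\odot((s\oplus r)\to\Box s)\odot\mathsf{tree}_h(\mathsf{probe}(p,r)),\\
\psi_h={}&(\Box u\to u)\vee(s\to\Diamond s)\vee\Diamond^h\big((u\to\Diamond u)\vee(\Box p\to p)\big).
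\end{aligned}$$
Provided the root has a successor, the first four conjuncts of $\phi_h$ say that $p\ge u/4$, that $s\le u$, and that $s$ increases by at least $r$ on passing to any successor. Provided the root and all worlds at distance $h$ have successors, $\psi_h$ fails iff:

* (i) every successor of the root has larger $u$ and smaller $s$ than the root;
* (ii) every successor of a world at distance $h$ has smaller $u$ and larger $p$ than that world.

*Existence.* Let $\rho_i=4^{-2^i}$ and $H=1+1/\rho_N$. Suppose $(x,y)\in X_T$ is $Q_H$-matched. Take a chain $w_0,\dots,w_{N-1}$ in $x$ and a child $w_i'$ of each $w_i$. By (ii), $u(w_0)>0$ in $y$. Hence the common value $u$ of the chain is positive in $x$.

We show that $p(w_i)\ge\rho_iu$ in $x$. This holds for $i=0$. If $p\ge\rho_iu$ holds at $w_i$ in $x$, then it holds there in $y$. By (ii) it holds at $w_i'$ in $y$, and therefore at $w_i'$ in $x$. By $\mathsf{probe}(p,r)$, this means that in $x$
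$$r(w_i)\ge\rho_i\,p(w_i)\ge\rho_{i+1}u.$$
This completes the induction and gives $r\ge\rho_Nu$ at the root of $x$.

Let $j$ be the least integer with $s<j\rho_Nu$ at that root, so $1\le j\le H$. This inequality passes to the root in $y$, then to its children by (i), and then to those children in $x$. But in $x$ they have the same $u$ as the root, and their $s$ is at least $(j-1)\rho_Nu+\rho_Nu$. This is a contradiction. So $Q_H$ separates the pair, and Proposition 1 applies.

*Size.* Let $\theta$ be a polynomial interpolant. Put $\lambda_i=2^{-2^i-1}$ and $\lambda=\lambda_N$, so that $\lambda_0=\frac14$ and $\lambda_{i+1}=2\lambda_i^2$. Fix $t\in[\lambda,1]$ and a small $\varepsilon>0$.

Take the standard tree with $u=\varepsilon$ and $c_i=\lambda_i\varepsilon$. Set $s=t\varepsilon$ at the root and $s=(t+\lambda)\varepsilon$ at its two children. Give leaf $i$ a successor with $(u,p)=(\lambda_i\varepsilon,\lambda_{i+1}\varepsilon)$. This model $\mathfrak M$ satisfies $\phi_h$. Obtain $\mathfrak M'$ by two changes.

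* At the two children of the root, replace $t+\lambda$ by $t-\lambda$, and $\varepsilon$ by $(1+\lambda)\varepsilon$. Since $(1+\lambda)(t-\lambda)<t$, condition (i) holds.
* At the successor of leaf $i$, replace $\varepsilon$ by $3\varepsilon/(4\lambda_i)$. Then $(u,p)=(\frac34\varepsilon,\frac32\lambda_i\varepsilon)$, so (ii) holds.

Thus $\psi_h$ fails in $\mathfrak M'$, and $\theta$ must distinguish the two models.

At each world, a polynomial of $\theta$ becomes a polynomial in $\varepsilon$. Its sign is constant for small $\varepsilon>0$, and rescaling $\varepsilon$ does not change this eventual sign. At a child of the root with $s=t'\varepsilon$, it has the form $\sum_l\varepsilon^lP_l(t')$. Call the roots of the first non-zero $P_l$, if there is one, *exceptional*. There are at most $2\deg\theta$ exceptional numbers, and they do not depend on $t$.

If $[t-\lambda,t+\lambda]$ contained none, then for small $\varepsilon$ the two models would satisfy the same inequalities of $\theta$ at every world. Hence each of the disjoint intervals $[4j\lambda,(4j+2)\lambda]$, for $0\le j<1/(4\lambda)$, contains an exceptional number. It follows that $\deg\theta\ge1/(8\lambda)=2^{2^N-2}$. ∎

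With several agents in place of the tree, both constructions become statements about lower and upper probabilities.

**Proposition 2.** For every $N\ge1$, there are Łukasiewicz formulas $\delta,\phi,\psi$ of length $O(N)$, with $N+1$ modalities applied only to atoms and $\top$, such that:

1. $\delta$ has a linear definition, and every polynomial definition $\theta$ has $\deg\theta\ge2^N$;
2. $(\phi,\psi)$ has a linear interpolant, and every polynomial interpolant $\theta$ has $\deg\theta\ge2^{2^N-2}$.

*Proof.* For (1), take
$$\delta=\neg\Box_Np\odot\bigodot_{i\le N}(\Box_ip\leftrightarrow\Diamond_ip)\odot\bigodot_{i<N}\mathsf{digit}(\Box_ip,\Box_{i+1}p).$$
As in Theorem 1, all profile coordinates are multiples of $2^{-N}$, so a linear definition exists. In models with one successor per agent, $p$ can take $2^N$ values at the $0$-successor. Perturbing any of them falsifies $\delta$, which gives the same count of roots.

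For (2), replace $p,r$ by $p_0,p_N$ in the first four conjuncts of $\phi_h$. Replace the last conjunct by
$$\Diamond\top\odot\mathsf{copy}(u,u)\odot\bigodot_{i<N}\mathsf{probe}_i(p_i,p_{i+1}),$$
using $N$ new indices. Replace the last disjunct of $\psi_h$ by $\bigvee_{i<N}((u\to\Diamond_iu)\vee(\Box_ip\to p_i))$. In the proof of Theorem 2, the root now plays the part of every $w_i$, with $p_i,p_{i+1}$ in place of $p(w_i),r(w_i)$, and $w_i'$ is an $i$-successor. In the two models, the root has one unindexed successor, carrying only $u$ and $s$. All calculations are unchanged. ∎

With products, rays can be replaced by curves. This gains another exponential.

**Theorem 3.** There are pairs of $\mathcal L_{\mathsf{Pr}}$-formulas of length $O(h)$, with three modalities, that have a polynomial interpolant, but whose polynomial interpolants $\theta$ all satisfy $\deg\theta\ge2^{\kappa-1}$, where $\kappa=2^{2^{2^h}}$.

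*Proof.* Take
$$\begin{aligned}
\phi={}&\neg\triangle\neg u\odot(p\leftrightarrow(u\bullet u))\odot(s\to r)\odot\neg(s\odot v)\odot\mathsf{tree}_h(\mathsf{probe}(p,r))\\
&\odot\mathsf{probe}_1(\tfrac12\bullet u,v)\odot\mathsf{probe}_2(r,s\oplus v),\\
\psi={}&\neg\triangle\big(\Box^h\mathsf{probe}(u,p)\odot\mathsf{probe}_1(u,r)\odot\mathsf{probe}_2(r,s)\big).
\end{aligned}$$
Let $\kappa_i=2^{2^i}$, so that $\kappa=\kappa_N$, and let $\rho=2^{-\kappa}$. Let $Q$ consist of $p-u^{\kappa_i}$ for $i\le N$, of $r-u^\kappa$, and of $2^\kappa s-jr$ and $2^\kappa p-ju$ for $1\le j\le2^\kappa+1$.

Suppose $(x,y)\in X_T$ is $Q$-matched, and take a chain in $x$. The equation $p=u^{\kappa_i}$ at $w_i$ passes to $y$, to a child of $w_i$, and back to $x$. There it gives $r(w_i)=p(w_i)^{\kappa_i}=u^{\kappa_{i+1}}$. By induction, $r=u^\kappa>0$ at the root of $x$. The same passage through a $1$-successor gives $v=(u/2)^\kappa=\rho r$. Let $j$ be least with $s<j\rho r$. Passage through a $2$-successor gives $s+v<j\rho r$, contradicting minimality. Thus $Q$ separates the pair, and an interpolant exists.

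For the bound, take the standard tree with $u=\varepsilon$ and $c_i=\varepsilon^{\kappa_i}$. At the root put $s=t\varepsilon^\kappa$ and $v=\rho\varepsilon^\kappa$, where $t\in[0,1]$. Add the successors prescribed by the probes of $\phi$ to get one model, and those prescribed by the probes of $\psi$ to get another. The first satisfies $\phi$ and the second falsifies $\psi$.

At corresponding successors of leaves, and at the $1$-successors, $(u,p)$ tends to zero along the same curve $p=u^{\kappa_i}$ in both models. So the eventual signs agree there. The $2$-successors carry $(\eta,(t+\rho)\eta)$ and $(\eta,t\eta)$, where $\eta=\varepsilon^\kappa$. As in Theorem 2, every interval $[t,t+\rho]$ contains one of at most $\deg\theta$ exceptional numbers. Hence $\deg\theta\ge1/(2\rho)$. ∎

## 5 Decidability and upper bounds

We return to the notation of Section 3. By Proposition 1, it suffices to find small separating sets. For definitions, we recover one from the vertices of a polyhedral partition, using the local description of faces familiar from Nef polyhedra [3].

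**Theorem 4.** If an $\mathcal L_{\mathsf{Pr}}$-formula of length $n$ has a linear definition, then it has one of length $2^{2^{O(n)}}$. For fixed modal depth, length $2^{n^{O(1)}}$ suffices.

*Proof.* Some $Q_H$ separates $(\phi,\phi)$. Fix a shape $T$ and a node $e$ of depth $i$, and let $A$ be the set of labellings satisfying $\phi$. On the affine space $x_0=1$, put $x\sim y$ if, for every choice $c$ of labels at the other nodes, $(c,x)\in A$ iff $(c,y)\in A$. This relation is $1$-definable, and all points outside $\Pi_i$ are equivalent. Its classes are unions of cells of a finite arrangement of rational hyperplanes, namely those from $Q_H$ and those describing $\Pi_i$.

Let $L(x)$ be the set of directions $v$ such that, in some neighbourhood of $x$, any two points differing by a multiple of $v$ are equivalent. It is a linear subspace. Put $F(x)=x+L(x)$. For $y$ near $x$ we have $L(y)\supseteq L(x)$. If also $y\in F(x)$, then equality holds, since translation by $y-x$ preserves classes near $x$.

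Call $x$ a *vertex* if $L(x)=\{0\}$. Since $L(x)$ contains the directions of the cell of $x$, every vertex is a zero-dimensional cell. So the vertices are rational and finite in number.

We claim that every proper flat $F(x)$ is the affine hull of a set of vertices. Use induction on its dimension, the case of dimension zero being clear. The set $G=\{y\in F(x)\mid L(y)=L(x)\}$ is non-empty, open in $F(x)$, and contained in the bounded set $\Pi_i$. Hence its relative boundary spans $F(x)$. Each boundary point $y$ has $L(y)\subsetneq L(x)$, and the induction hypothesis applies to $F(y)\subseteq F(x)$. This proves the claim.

The coordinates of the vertices form a finite $1$-definable set. By Fact 1 and the rational root theorem, there are at most $D$ of them, with numerators and denominators at most $2^D$. Thus the vertices span $2^{S^{O(1)}}$ flats. By Cramer's rule, each is cut out by at most $k$ integer linear forms with $2^{S^{O(1)}}$ bits. Let $Q$ collect these forms for all $T$ and $e$.

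An $\equiv_Q$-class $C$ is convex, and $C\subseteq F(x)$ for every $x\in C$. So the $\sim$-class is locally constant on $C$, and hence constant. Changing labels one node at a time shows that $Q$ separates $(\phi,\phi)$. Proposition 1 gives a definition of length $2^{S^{O(1)}}$. ∎

For interpolants, labels can no longer be changed one at a time. We instead bound the coefficients that may be needed. The flags used below are modelled on Robbiano's description of the orderings of $\mathbb Q^k$ [16].

**Proposition 3.** There is $H_0=2^{2^{S^{O(1)}}}$ such that, if $X_T$ contains a $Q_{H_0}$-matched pair, then it contains a $Q_H$-matched pair for every $H$.

*Proof.* We use the maximum norm, and put $\nu(z)=z/\|z\|$ and $\nu(0)=0$. A *flag* is a non-singular integer $k\times k$ matrix $B$ together with numbers $k=d_0>d_1>\dots>d_r=0$. Let $B_i$ consist of the first $d_i$ rows of $B$. The *minor part* of a vector in $\mathbb R^{d_i}$ consists of its first $d_{i+1}$ coordinates, and the *major part* of the others.

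Suppose a flag $B^e$ is given for every node $e$, with entries of absolute value at most $2^\tau$. Let $Y$ be the closure of the image of $X_T$ under
$$(x,y)\mapsto\big(\nu(B_i^ex_e),\ \nu(B_i^ey_e)\big)_{e,i},$$
where $i$ ranges over the non-zero levels of $B^e$. Write points of $Y$ as $v=(v_{e,i},v'_{e,i})_{e,i}$. Each component has norm $0$ or $1$.

The *defect* of $v$ is the largest norm of a difference $v_{e,i}-v'_{e,i}$ or of the minor part of some $v_{e,i}$. Let $Z\subseteq Y$ be the set of points of defect zero. Both sets are compact and $\tau$-definable. A *relation* at $v\in Z$ is a triple $(e,i,c)$ such that $v_{e,i}\ne0$, $c$ is a non-zero integer vector with zero minor part, and $c\cdot v_{e,i}=0$.

The following claims hold for a sufficiently large integer $E=2^{S^{O(1)}}$, independent of the flags. We take $E\ge8k$.

*Claim 1. If some $v\in Z$ has no relation, then $X_T$ contains $Q_H$-matched pairs for all $H$.*

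Fix $e$ and a non-zero $q\in Q_H$. For the last $i$ such that $q$ lies in the row space of $B_i^e$, write $q=cB_i^e$. Then $c$ is rational and has non-zero major part. The sign of $q\cdot x_e$ is that of $c\cdot\nu(B_i^ex_e)$, and likewise for $y_e$.

If $v_{e,i}\neq0$, then $c\cdot v_{e,i}=c\cdot v'_{e,i}\ne0$. So the signs agree whenever the image of $(x,y)$ is close enough to $v$. If $v_{e,i}=0$, both signs are zero for such pairs, since the norms are $0$ or $1$. There are finitely many $e$ and $q$, so the claim follows.

*Claim 2. For every integer $p\ge\tau$, each point of $Y$ with defect at most $2^{-Ep}$ lies within $2^{-p}$ of a point of $Z$.*

The points of $Y$ at distance at least $2^{-p}$ from every point of $Z$ form a compact set. If it is non-empty, the defect has a positive minimum on it, and this number is $p$-definable. By Fact 1 and Cauchy's root bound, the minimum is at least $1/(1+2^{pD})>2^{-Ep}$.

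*Claim 3. If every point of $Z$ has a relation, then every point of $Z$ has one with $\|c\|\le2^{E\tau}$.*

Fix $e,i$. For $v\in Z$, let $V(v)$ be the real space of vectors $c$ with zero minor part such that $c\cdot z_{e,i}=0$ for all $z\in Z$ near $v$. Every semialgebraic set is a finite disjoint union of connected real-analytic manifolds [4, Proposition 2.9.10]. Decompose $Z$ in this way. By the identity theorem, $V(v)$ depends only on which pieces have $v$ in their closure. So there are finitely many such spaces, and the entries of the orthogonal projection matrices $P$ onto them form a finite $\tau$-definable set.

We use the absolute logarithmic Weil height [5, Sections 1.5–1.6]. It is invariant under conjugation and inversion. It is subadditive for products, and subadditive up to $\log m$ for sums of $m$ terms. A root of a non-zero integer polynomial has height at most the logarithm of the sum of the absolute values of its coefficients. A reduced fraction $a/b$ has height $\log\max(|a|,|b|)$.

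By Fact 1, the entries of $P$ have height $O(\tau D)$. A rational vector lies in $V(v)$ iff it solves all Galois conjugates of the equations $(I-P)c=0$. The reduced echelon form of this enlarged system is Galois-invariant, and hence rational. Its entries are quotients of minors of order at most $k$, so they have height $2^{O(k^2)}\tau D$. Consequently, if $V(v)$ contains a non-zero integer vector, it contains one of norm at most $2^{E\tau}$.

Each triple is a relation on a closed subset of $Z$, and these countably many sets cover $Z$. By Baire's theorem, the union of their interiors in $Z$ is dense. By the preceding paragraph, each point of this union has a relation of norm at most $2^{E\tau}$. The points having such a relation form a closed set, which must therefore be all of $Z$. This proves Claim 3.

Now put
$$J=k^2S,\qquad\tau_j=E^{2j},\qquad p_j=E^{4J+4-2j},\qquad H_0=2^{2p_0},$$
and fix a $Q_{H_0}$-matched pair $(x,y)\in X_T$. At stage $j\le J$ we maintain flags with entries bounded by $2^{\tau_j}$ such that $\sum_e\sum_{i\ge1}d_i^e=j$ and
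$$\|B^e_{i+1}x_e\|\le2^{-p_j}\|B^e_ix_e\|\quad\text{for all }e,i.\tag{$*$}$$
At stage $0$, take identity matrices with $d_1=0$.

At stage $j$, the image of $(x,y)$ has defect at most $2^{-p_j}$. For the minor parts, this is $(*)$. For the differences, note that $2^{p_j}b-mb'\in Q_{H_0}$ for all rows $b,b'$ of $B^e_i$ and all integers $|m|\le2^{p_j}$. Hence $B_i^ex_e$ and $B_i^ey_e$ have the same signs and attain their norms at the same coordinate. If they are non-zero, their ratios to that coordinate compare in the same way with every such $m2^{-p_j}$. So these ratios differ by at most $2^{-p_j}$.

Claim 2, with $p=p_j/E\ge\tau_j$, gives $v\in Z$ within $2^{-p}$ of this image. If Claim 1 applies, we are done. Otherwise Claim 3 gives a relation $(e,i,c)$ at $v$ with $\|c\|\le2^{E\tau_j}$. Writing $K=k2^{E\tau_j}$, we get
$$|cB_i^ex_e|\le K2^{-p}\|B_i^ex_e\|.$$
The major part has at least two coordinates, because $c$ and $v_{e,i}$ are non-zero orthogonal vectors supported on it.

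Replace a row of $B^e$ at which $c$ is non-zero by $cB_i^e$, and swap it into position $d_{i+1}+1$. Increase $d_{i+1}$ by one, appending a new final zero if it was zero. The result is again a flag. The matrix $B^e_{i+1}$ gains one row, and the later matrices are unchanged. Each $B^e_l$ with $l\le i$ is multiplied by a matrix which, like its inverse, has operator norm at most $K$.

Therefore $(*)$ holds for the new flags with factor $K^22^{-p}$, and their entries are bounded by $K2^{\tau_j}$. Since $K\le2^{2E\tau_j}$ and $4E\tau_j\le p/2$, these quantities are at most $2^{-p_{j+1}}$ and $2^{\tau_{j+1}}$. We have reached stage $j+1$.

Each flag has $\sum_{i\ge1}d_i<k^2$, so stage $J$ cannot be reached. Thus Claim 1 applies at an earlier stage. ∎

**Theorem 5.** It is decidable whether a pair of $\mathcal L_{\mathsf{Pr}}$-formulas has a linear interpolant, and hence whether a formula has a linear definition. If a pair of total length $n$ has a linear interpolant, then it has one of length $2^{2^{2^{O(n)}}}$. For fixed modal depth, length $2^{2^{n^{O(1)}}}$ suffices.

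*Proof.* By Propositions 1 and 3, a linear interpolant exists iff $Q_{H_0}$ separates the pair. There are finitely many shapes, so this is a sentence of the decidable theory of the real field. Since $|Q_{H_0}|=(2H_0+1)^k$, Proposition 1 gives an interpolant of length $2^{2^{S^{O(1)}}}$. ∎

Theorems 1, 2, 4 and 5, together with Proposition 2, establish the table in the introduction. Theorem 3 shows that the triply exponential bound does not extend to polynomial interpolants when monomials are written as products.

## 6 Conclusion

Over finitely branching frames, one can decide whether a many-valued formula or entailment can be expressed through the linear inequalities of Fagin and Halpern. The worst-case cost is doubly exponential for definitions and triply exponential for interpolants. Both costs arise already from the Łukasiewicz connectives.

We have not determined the exact complexity of the two decision problems, and we have no upper bound matching Theorem 3. Our upper bounds also use that minima are attained and that models can be unravelled into trees. Infinitely branching frames and the equivalence relations of epistemic logic would therefore need further arguments.

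## References

1. P. Baldi, P. Cintula and C. Noguera. Classical and fuzzy two-layered modal logics for uncertainty: translations and proof-theory. *International Journal of Computational Intelligence Systems* 13, 2020.
2. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.
3. H. Bieri. Nef polyhedra: a brief introduction. *Computing Supplementum* 10, 1995.
4. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
5. E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.
6. E. Rojas Collins, C. Köcher and G. Zetzsche. The complexity of separability for semilinear sets and Parikh automata. arXiv:2410.00548.
7. R. Fagin and J. Y. Halpern. Reasoning about knowledge and probability. *Journal of the ACM* 41, 1994.
8. R. Fagin, J. Y. Halpern and N. Megiddo. A logic for reasoning about probabilities. *Information and Computation* 87, 1990.
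9. P. Hájek, L. Godo and F. Esteva. Fuzzy logic and probability. *UAI*, 1995.
10. D. Ibeling, T. Icard, K. Mierzewski and M. Mossé. Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659. (Background for Section 4: multiplication obtained from comparisons of ratios of probabilities.)
11. J. C. Jung, J. Kołodziejski and F. Wolter. Computation and size of interpolants for hybrid modal logics. arXiv:2602.15821.
12. J. C. Jung and F. Wolter. Living without Beth and Craig: definitions and interpolants in the guarded and two-variable fragments. *LICS*, 2021.
13. D. Kozhemiachenko and I. Sedlár. Complexity of Łukasiewicz modal probabilistic logics. *TARK*, 2025. arXiv:2511.22389.
14. L. Libkin. Variable independence for first-order definable constraints. *ACM Transactions on Computational Logic* 4, 2003.
15. O. Majer and I. Sedlár. On many-valued modal probabilistic logics. *ISMVL*, 2025.
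16. L. Robbiano. Term orderings on the polynomial ring. *EUROCAL*, 1985.
17. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.
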